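# Stochastic Optimal Impulse Controls with Short Foresight

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a stochastic impulse control problem whose drift, diffusion and running cost depend on the earlier impulse moments. The data are smooth, the number and sizes of the impulses are bounded, and impulses at the horizon are unprofitable. We ask how much the optimal cost falls when the controller sees the noise a time $\varepsilon$ ahead. If the optimal control is unique, the gain divided by $\sqrt{\varepsilon\log(1/\varepsilon)}$ lies asymptotically between $\Gamma$ and $\sqrt2\,\Gamma$. Here $\Gamma=\sum_k\mathbb E|\gamma_k|$, and $\gamma_k$ pairs the adjoint process with the jump of the diffusion coefficient at the $k$-th impulse. For almost every member of an explicit finite-dimensional family of perturbations of the data, we find the exact limit. For this we assume distinct optimal moments, interior optimal sizes, and nondegenerate noise between impulses. An impulse then has weight $1$ if postponing it has a first-order cost, and weight $\sqrt{3/2}$ otherwise. The three extra assumptions are void for optimal stopping. We also obtain the exact asymptotics for the Black–Scholes American put.

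**Keywords.** Optimal impulse control, foresight, adjoint process, optimal stopping, Lévy's modulus of continuity.

**AMS 2020 Mathematics Subject Classification.** 93E20, 49N25, 60G40, 60H10.

## 1. Introduction

Throughout, $W$ is a $d$-dimensional standard Brownian motion on a complete probability space, and $\mathbb F=(\mathcal F_t)_{t\ge0}$ is its augmented natural filtration.

Our first motivation is economic. A firm that refinances a loan or changes a supplier alters its exposure to the market. Suppose it learns of market moves slightly early, or, equivalently, may backdate each decision by a short time $\varepsilon$. We want to know what this is worth.

The second motivation comes from the maximum principle. Cao and Yong [5] introduced impulse control problems whose coefficients change at the impulse moments. In the spirit of Peng [15], they perturbed an optimal moment $\bar\tau$ to $\bar\tau+\varepsilon$ and to $\bar\tau-\varepsilon$. When $\bar\tau$ is random, $\bar\tau-\varepsilon$ is in general not a stopping time. It is a decision taken with foresight $\varepsilon$. We determine what happens to the optimal cost when all such decisions are admitted.

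Fix $T>0$, $x_0\in\mathbb R^n$, an integer $N\ge1$ and a compact set $\mathscr K\subset\mathbb R^n$. A *schedule* is a list $\alpha=(\tau_k,\xi_k)_{k=1}^N$ with
$$0=\tau_0\le\tau_1\le\dots\le\tau_N\le\tau_{N+1}=T,\qquad \xi_k\in\mathscr K .$$
The $k$-th impulse is executed if $\tau_k<T$. Sizes of unexecuted impulses are disregarded. Put $\boldsymbol\tau_k=(\tau_1,\dots,\tau_k)$. The state starts at $x_0$ and satisfies
$$dX(t)=b_k(\boldsymbol\tau_k,t,X(t))\,dt+\sigma_k(\boldsymbol\tau_k,t,X(t))\,dW(t),\qquad t\in(\tau_k,\tau_{k+1}).\tag{1.1}$$
An executed impulse moves it from $X_k^-$ to $X_k^+=X_k^-+\xi_k$. The cost is $J(\alpha)=\mathbb EF(\alpha)$, where
$$F(\alpha)=h(X(T))+\sum_{k=0}^N\int_{\tau_k}^{\tau_{k+1}}g_k(\boldsymbol\tau_k,t,X(t))\,dt+\sum_{k=1}^N\ell_k(\boldsymbol\tau_{k-1},\tau_k,\xi_k)\mathbf 1_{\{\tau_k<T\}}.\tag{1.2}$$
The moments in the first argument of $b_k,\sigma_k,g_k,\ell_k$ will be called *stamps*. The model of [5], with bounded number and size of impulses, is the case $b_k=\sum_{j=0}^kb(\tau_j,t,x)$, and likewise for $\sigma_k$ and $g_k$.

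Let $\mathcal A^\varepsilon$ be the set of random schedules such that each $\tau_k+\varepsilon$ is an $\mathbb F$-stopping time and $\xi_k$ is $\mathcal F_{\tau_k+\varepsilon}$-measurable. Thus $\mathcal A=\mathcal A^0$ is the set of ordinary controls. For $\varepsilon>0$, equation (1.1) is solved path by path by composing stochastic flows; see Section 2.

**Problem (IC)$_\varepsilon$.** Find the behavior, as $\varepsilon\downarrow0$, of $V-V^\varepsilon$, where
$$V^\varepsilon=\inf_{\alpha\in\mathcal A^\varepsilon}J(\alpha),\qquad V=V^0 .$$

Two features set this problem apart from the classical one.

- The controller's information includes a whole segment of the future path of $W$, so dynamic programming leads to an infinite-dimensional state.
- The gain comes from waiting for an exceptionally large increment of $W$. It therefore depends on how long an impulse stays nearly optimal, which is a question about a free boundary.

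For the classical theory of impulse control, see [3]. Execution delay was studied in [4]. For one-dimensional stopping problems, Dupuis and Wang [9] showed that restricting the moments to a grid of mesh $\varepsilon$ costs order $\varepsilon$. The use of flows for anticipating controls goes back to Davis and Burstein [7].

The closest earlier result is due to Bayraktar and Zhou [2]. In a problem posed by Shiryaev, where the reward is a Brownian motion, they proved that foresight is asymptotically worth $\sqrt{2\varepsilon\log(1/\varepsilon)}$. The link with Lévy's modulus of continuity is theirs. Ernst, Rogers and Zhou [11] obtained close bounds and a good exercise rule for a discounted stock price. In both papers the reward is a martingale, so waiting is free. A linear-quadratic trading problem with foresight was solved in [1].

Our results are as follows. Assume that the data are smooth and that impulses at the horizon are unprofitable; this is (H1) below. Write
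$$\phi=\phi(\varepsilon)=\sqrt{\varepsilon\log(1/\varepsilon)} .$$
Let $\bar\gamma_k$ be the jump of $\sigma^\top p$ at the $k$-th optimal impulse, where $p$ is the first adjoint process.

First, suppose that the optimal control is unique. Then all limit points of $(V-V^\varepsilon)/\phi$ lie between $\sum_k\mathbb E|\bar\gamma_k|$ and $\sqrt2$ times this number. Both bounds are attained, and no ellipticity is needed.

Second, for almost every member of the family of perturbed data in Definition 3.3,
$$\lim_{\varepsilon\downarrow0}\frac{V-V^\varepsilon}{\sqrt{\varepsilon\log(1/\varepsilon)}}=\sum_{k=1}^N\mathbb E\Big[|\bar\gamma_k|\Big(\mathbf 1_{\{\Delta_k>0\}}+\sqrt{3/2}\,\mathbf 1_{\{\Delta_k=0\}}\Big)\Big],\tag{1.3}$$
provided the noise between impulses is nondegenerate (H2), and the optimal impulses have distinct moments and interior sizes (H3). Here $\Delta_k\ge0$ is the marginal cost of postponing the $k$-th impulse. No regularity of the free boundary is assumed.

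Section 2 reduces Problem (IC)$_\varepsilon$ to a problem over ordinary controls. Section 3 treats dynamic programming and the stability of the optimal control. The main theorem is stated and proved in Section 4. Section 5 covers optimal stopping, the American put and the sharpness of the results.

## 2. State Processes and Cost Functionals under Foresight

The following assumption is in force in Sections 2–4.

**(H1)** The functions $b_k,\sigma_k,g_k,h,\ell_k$ are defined for all real values of their arguments. They are smooth, with bounded derivatives of every positive order, and $b_k,\sigma_k,g_k,h$ are bounded. For some $\ell_0>0$,
$$\ell_k(\theta,T,\xi)+h(x+\xi)\ge h(x)+\ell_0\qquad\text{for all }k,\ \theta,\ x\text{ and }\xi\in\mathscr K.\tag{2.1}$$

Below, $K$ denotes a generic constant. The letter $C$ denotes a generic random variable whose moments of every order are bounded uniformly in $\varepsilon$. Neither depends on the schedule.

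Enlarge the state to $y=(\theta,x,x^0)\in\mathbb R^N\times\mathbb R^n\times\mathbb R$, where $\theta$ holds the stamps and $x^0$ the accumulated cost. Let $\Phi^k_{s,t}$ be the flow of
$$d\theta=0,\qquad dx=b_k\,dt+\sigma_k\,dW,\qquad dx^0=g_k\,dt .$$
By [14], it has a version that is smooth in $y$, is jointly continuous together with its derivatives, and satisfies $\Phi^k_{r,t}\circ\Phi^k_{s,r}=\Phi^k_{s,t}$ for all $s\le r\le t$.

The $k$-th impulse, made at time $t$, sets $\theta_k=t$, adds $\xi_k$ to $x$ and adds $\ell_k$ to $x^0$. We compose these maps with the flows and evaluate $x^0+h(x)$ at time $T$. This defines $F(\alpha)$ for all schedules simultaneously. For $\alpha\in\mathcal A$ it agrees with the Itô meaning of (1.1)–(1.2).

**Lemma 2.1.** *For $m=0,1,2$, all $y$ and all times in $[0,T]$,*
$$|\partial_y^m\Phi^k_{s,t}(y)-\partial_y^m\Phi^k_{s',t'}(y)|\le C(1+|y|)\big(|s-s'|+|t-t'|\big)^{1/3}.\tag{2.2}$$
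*For all $y$ and $0\le t-s\le\varepsilon$,*
$$\big|\Phi^k_{s,t}(y)-y-\big(0,\sigma_k(\theta,s,x)(W(t)-W(s)),0\big)\big|\le C(1+|y|)\,\varepsilon^{2/3}.\tag{2.3}$$

*Proof.* The $L^j$ norm of an increment of $\partial_y^m\Phi^k$ is at most $K_j(|s-s'|^{1/2}+|t-t'|^{1/2}+|y-y'|)$. Kolmogorov's criterion gives (2.2) on each unit cube in $y$, without the factor $1+|y|$, and with moment bounds independent of the cube.

At a fixed $(s,t,y)$ with $t-s\le2\varepsilon$, the left side of (2.3) has $L^j$ norm at most $K_j\varepsilon$. A grid of mesh $\varepsilon^3$ in $(s,t)$ and in a unit cube has polynomially many points. For large $j$, the maximum over the grid therefore has $L^j$ norm $O(\varepsilon^{2/3})$. The Hölder bounds fill in the remaining points.

Finally, divide the random constant of each cube by $1+|y|$ and sum the $j$-th powers over the cubes. The series has finite expectation for large $j$. ∎

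Let $\Lambda_k$ be the gradient of $F$ with respect to the enlarged state just after the $k$-th impulse, with later moments and sizes held fixed. Let $\Lambda_k^x$ be its $x$-component, and put
$$\Sigma_k=\sigma_k(\boldsymbol\tau_k,\tau_k,X_k^+)-\sigma_{k-1}(\boldsymbol\tau_{k-1},\tau_k,X_k^-).$$
Both $\Lambda_k$ and $\Sigma_k$ are set to zero if $\tau_k=T$. Lemma 2.1 and the chain rule give the following.

> **(2.4)** The quantities $F,X_k^\pm,\Lambda_k,\Sigma_k$ are bounded by $C$. For two schedules $\alpha,\alpha'$ that execute equally many impulses, they differ by at most $C|\alpha-\alpha'|^{1/3}$.

For $\alpha\in\mathcal A$, let $(p,q)$ solve the adjoint equation
$$dp=-\Big(b_x^\top p+\sum_{i=1}^d(\sigma_x^i)^\top q^i+\nabla_xg\Big)dt+q\,dW,\qquad p(T)=\nabla h(X(T)),$$
with the coefficients evaluated along $\alpha$. Duality with the first variation of (1.1) gives $p(\tau_k)=\mathbb E[\Lambda_k^x\,|\,\mathcal F_{\tau_k}]$ on $\{\tau_k<T\}$. We define
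$$\gamma_k^\alpha=\Sigma_k^\top p(\tau_k)=\mathbb E[\Sigma_k^\top\Lambda_k^x\,|\,\mathcal F_{\tau_k}].\tag{2.5}$$

We write $\alpha^j\to\alpha$ if, with probability tending to one, the two controls execute equally many impulses, and their moments and sizes converge in probability. By (2.4) and the continuity of $\mathbb F$-martingales,
$$\alpha^j\to\alpha\quad\Longrightarrow\quad\gamma_k^{\alpha^j}\to\gamma_k^\alpha\ \text{ in }L^2.\tag{2.6}$$

**Proposition 2.2.** *Put $D_\varepsilon(t)=W(t)-W((t-\varepsilon)^+)$. Then*
$$V^\varepsilon=\inf_{\alpha\in\mathcal A}\Big\{J(\alpha)+\sum_{k=1}^N\mathbb E\langle\gamma_k^\alpha,D_\varepsilon(\tau_k)\rangle\Big\}+O(\varepsilon^{2/3}).\tag{2.7}$$

*Proof.* For $\alpha\in\mathcal A$, define $\alpha^-\in\mathcal A^\varepsilon$ by replacing each executed moment $\tau_k$ with $(\tau_k-\varepsilon)^+$. Make these replacements one at a time, in the order $k=1,2,\dots$, so that the moments stay ordered.

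At step $k$ we exchange the order of an impulse and a flow over an interval of length at most $\varepsilon$. We have $|D_\varepsilon|\le C\varepsilon^{1/3}$. So, by (2.3) and (2.4), the enlarged state at time $\tau_k$ changes by
$$\big(0,\Sigma_kD_\varepsilon(\tau_k),0\big)+O(C\varepsilon^{2/3}).$$
The subsequent maps are unchanged. Taylor's formula and (2.2) give
$$\Big|F(\alpha^-)-F(\alpha)-\sum_k\langle\Sigma_k^\top\Lambda_k^x,D_\varepsilon(\tau_k)\rangle\Big|\le C\varepsilon^{2/3}.$$
The increment $D_\varepsilon(\tau_k)$ is $\mathcal F_{\tau_k}$-measurable. Hence $J(\alpha^-)$ equals the bracket in (2.7) up to $O(\varepsilon^{2/3})$, uniformly in $\alpha$.

Conversely, take $\alpha'\in\mathcal A^\varepsilon$ with moments $\tau_k'$. Let $\alpha\in\mathcal A$ have moments $(\tau_k'+\varepsilon)\wedge T$ and the same sizes. Then $\alpha^-$ is $\alpha'$ with its impulses in $[T-\varepsilon,T)$ deleted. If at least one impulse is deleted, (2.1) and (2.2) give $F(\alpha')-F(\alpha^-)\ge\ell_0-C\varepsilon^{1/3}$. Therefore
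$$J(\alpha^-)\le J(\alpha')+\mathbb E(C\varepsilon^{1/3}-\ell_0)^+\le J(\alpha')+K\varepsilon .\qquad∎$$

In particular, $V-V^\varepsilon=O(\varepsilon^{2/3})$ if impulses never change the value of the diffusion coefficient.

## 3. Dynamic Programming and Stability of the Optimal Control

Let $V_k(\vartheta,t,x)$ be the optimal remaining cost over ordinary controls when $k$ impulses have been made, with stamps $\vartheta\in\mathbb R^k$. We allow initial times $t\in[-1,T]$, so that $t=0$ is interior. For $z=(\theta,t,x)$ with $\theta\in\mathbb R^{k-1}$, set
$$\Psi_k(z,\xi)=\ell_k(\theta,t,\xi)+V_k((\theta,t),t,x+\xi),\qquad M_k(z)=\min_{\xi\in\mathscr K}\Psi_k(z,\xi),\qquad U_k=M_k-V_{k-1}\ge0 .$$
Let $\hat\xi_k(z)$ be a Borel minimizer, and write $z^+=((\theta,t),t,x+\hat\xi_k(z))$. A function is called semiconcave if subtracting $K|\cdot|^2$ makes it concave.

**Lemma 3.1.** *The functions $V_k,M_k,U_k$ are Lipschitz. Uniformly in the other variables, $V_k$ is semiconcave in $(\vartheta,x)$ and $M_k$ is semiconcave in $x$. For some $t_0>0$, we have $U_k\ge\ell_0/2$ when $t\ge T-t_0$.*

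*Proof.* For a fixed control, the expected cost has first and second derivatives in $(\vartheta,x)$ bounded by $K$. Taking infima gives the assertions in these variables.

Next let $t'=t+\lambda$ with $\lambda>0$. A time shift of the Brownian motion identifies controls on $[t',T)$ with controls on $[t,T-\lambda)$. With $h$ charged at the end of each interval, the costs of corresponding controls differ by $O(\lambda)$. On the extra interval $[T-\lambda,T]$, doing nothing changes the cost by $O(\lambda)$. By Itô's formula for $h$ and (2.1), no control on that interval lowers the cost by more than $O(\lambda)$. So $V_k$ is Lipschitz in $t$.

The last assertion follows because $U_k\ge\ell_0$ at $t=T$. ∎

Let $\widetilde M_k$ equal $M_k$ for $t<T$ and $h$ for $t=T$. We apply the standard theory of optimal stopping [10, 16] successively for $k=N,\dots,1$. It gives
$$V_{k-1}(\theta,t,x)=\inf_{t\le\rho\le T}\mathbb E\Big[\int_t^\rho g_{k-1}\,ds+\widetilde M_k(\theta,\rho,X(\rho))\Big].\tag{3.1}$$
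The first zero of $U_k$ along the path, or $T$ if there is none, attains the infimum.

Given $\alpha\in\mathcal A$, continue the state from its $(k-1)$-st impulse up to $T$ without further impulses. Call this *stage $k$*, and denote its path by $z_k(t)=(\boldsymbol\tau_{k-1},t,X^k(t))$. By the same theory,
$$V_{k-1}(z_k(t))+\int_{\tau_{k-1}}^tg_{k-1}\,ds$$
is a martingale plus a continuous nondecreasing process $A_k$. The process $A_k$ starts from $0$ and grows only when $U_k(z_k(t))=0$. Put
$$R_k(t)=A_k(t)+U_k(z_k(t))\mathbf 1_{\{t<T\}}.$$
Summing over the stages expresses the *regret* of $\alpha$ as a sum of nonnegative terms:
$$\mathcal R(\alpha):=J(\alpha)-V=\sum_k\mathbb E\Big[R_k(\tau_k)+\big(\Psi_k(z_k(\tau_k),\xi_k)-M_k(z_k(\tau_k))\big)\mathbf 1_{\{\tau_k<T\}}\Big].\tag{3.2}$$
Acting at the first zero of $U_k$ with size $\hat\xi_k$ is therefore optimal. The conditional version of (3.2) holds from any stopping time.

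For a stopping time $\rho\in[\tau_{k-1},T]$, let $\alpha[k,\rho]$ keep the first $k-1$ impulses of $\alpha$, make the $k$-th at $\rho$ with size $\hat\xi_k$, and continue optimally. Then
$$\mathbb ER_k(\rho)\le\mathcal R(\alpha[k,\rho])\le\mathcal R(\alpha)+\mathbb ER_k(\rho).\tag{3.3}$$
Both the first and the last zero of $R_k$ are stopping times, the last being $\inf\{t:A_k(t)>0\}\wedge T$.

Bars refer to an optimal control $\bar\alpha$, and $\bar z_k=(\bar{\boldsymbol\tau}_{k-1},\bar\tau_k,\bar X_k^-)$.

**Lemma 3.2.** *If $\bar\alpha$ is the unique optimal control and $\mathcal R(\alpha^j)\to0$, then $\alpha^j\to\bar\alpha$.*

*Proof.* Suppose that the first $k-1$ impulses converge, and put $\rho^j=\tau_k^j\vee\bar\tau_{k-1}$. The number $J(\alpha[k,\rho])$ is the expectation of $\widetilde M_k(z_k(\rho))$ plus the cost accumulated before the $k$-th impulse. So Lemmas 2.1 and 3.1 give
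$$J(\bar\alpha[k,\rho^j])=J(\alpha^j[k,\tau_k^j])+o(1)\le J(\alpha^j)+o(1).$$
By (3.3), $\mathbb E\bar R_k(\rho^j)\to0$.

By uniqueness, the first and last zeros of $\bar R_k$ coincide. This process is lower semicontinuous, and it is at least $\ell_0/2$ on $[T-t_0,T)$. Hence $\rho^j$ and $\tau_k^j$ tend to $\bar\tau_k$ in probability, and $\mathbb P(\tau_k^j<T=\bar\tau_k)\to0$.

Uniqueness and measurable selection also show that $\Psi_k(\bar z_k,\cdot)$ has a single minimizer almost surely on $\{\bar\tau_k<T\}$. By (3.2) and compactness, $\xi_k^j\to\bar\xi_k$ in probability on that event. ∎

**Definition 3.3.** Let $w=(a,c,s)\in\mathbb R^N\times(\mathbb R^n)^N\times\mathbb R^{N-1}$. Perturb the data by adding $a_k(t-T)+\langle c_k,\xi\rangle$ to $\ell_k$, and by replacing the stamp $\tau_j$ with $\tau_j+s_j$ for $j<N$. Let $v(w)$ be the resulting value over $\mathcal A$. The problem is *regular* if, for small $w$,
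$$2v(0)-v(w)-v(-w)\le K|w|^2.\tag{3.4}$$

Assumption (H1) persists for all $a,s$ and for small $c$.

Let $e_k$ be the $k$-th coordinate vector. Choose $K_0$ so that $V_k-K_0|\vartheta|^2/2$ is concave in $\vartheta$, and put
$$Q_k^\lambda(\vartheta,t,x)=2V_k(\vartheta,t,x)-V_k(\vartheta+\lambda e_k,t,x)-V_k(\vartheta-\lambda e_k,t,x)+K_0\lambda^2 .$$
For $0\le\lambda\le1$, this function is nonnegative, nondecreasing in $\lambda$, and at most $K\lambda$.

**Proposition 3.4.** *For Lebesgue-almost every $w$ with $c$ small, the perturbed problem is regular. A regular problem has a unique optimal control and the following properties.*

*(i) For all $\alpha,\alpha'\in\mathcal A$, $\ |\mathbb E(\tau_k-\tau_k')|\le K\big(\mathcal R(\alpha)+\mathcal R(\alpha')\big)^{1/2}$.*

*(ii) Almost surely on $\{\bar\tau_k<T\}$, if $\mathscr K$ is a smooth manifold without boundary near $\bar\xi_k$, then $\Psi_k(\bar z_k,\cdot)|_{\mathscr K}$ has a positive definite Hessian at $\bar\xi_k$, provided it is smooth near that point.*

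*(iii) For small $\lambda$, $\ \mathbb E[Q_k^\lambda(\bar z_k^+)\mathbf 1_{\{\bar\tau_k<T\}}]\le K\lambda^2$.*

*Proof.* The function $v$ is an infimum of functions with uniformly bounded Hessians, so it is semiconcave. By Alexandrov's theorem it has a second-order expansion almost everywhere. This proves the first assertion.

For (i), use $\alpha'$ in the problem with $a=\mu e_k$ and $\alpha$ in the problem with $a=-\mu e_k$. Then (3.4) gives
$$\mu\,\mathbb E(\tau_k-\tau_k')\le\mathcal R(\alpha)+\mathcal R(\alpha')+K\mu^2$$
for small $\mu$ of either sign. Optimizing in $\mu$ proves (i) for small regrets. For other regrets (i) is trivial.

Now fix an optimal control. By (i) and (3.3), the first and last zeros of $\bar R_k$ have the same mean, so they coincide. On $\{\bar\tau_k<T\}$ put $m(c)=\min_\xi[\Psi_k(\bar z_k,\xi)+\langle c,\xi\rangle]$. Reoptimizing only from the $k$-th size onward, we get from (3.4)
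$$\mathbb E\Big[\big(2m(0)-m(\mu e_i)-m(-\mu e_i)\big)\mathbf 1_{\{\bar\tau_k<T\}}\Big]\le K\mu^2,\qquad 1\le i\le n .$$
The integrands are nonnegative. If there are two minimizers, one integrand is at least a positive multiple of $\mu$. If the Hessian in (ii) is degenerate, move a distance of order $\sqrt\mu$ in both directions along a curve tangent to a null vector. One integrand is then at least a positive multiple of $\mu^{3/2}$. By Fatou's lemma, both events are null. This proves (ii), and uniqueness follows by induction on $k$.

For (iii) with $k<N$, take $s=\pm\lambda e_k$ in (3.4), follow $\bar\alpha$ through its $k$-th impulse, and then reoptimize. For $k=N$ the function $V_N$ is smooth, and (iii) is immediate. ∎

For the exact constant we need two more assumptions.

**(H2)** The matrices $\sigma_k\sigma_k^\top$, $1\le k\le N-1$, are uniformly positive definite.

**(H3)** For $1\le k\le N$, almost surely on $\{\bar\tau_k<T\}$, we have $\bar\tau_k<\bar\tau_{k+1}$, and near $\bar\xi_k$ the set $\mathscr K$ is a smooth submanifold without boundary. Any dimension from $0$ to $n$ is allowed.

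Both are void if $N=1$ and $\mathscr K$ is finite. Here is a condition on the data that ensures (H3), also after a small perturbation $w$. Let $\mathscr K$ be a finite set or a closed ball, and let $\ell_k\ge0$. Suppose that an impulse costs more than $2\|h\|_\infty+2T\max_k\|g_k\|_\infty$ whenever it is simultaneous with the preceding one or lies on the boundary of the ball. Such an impulse is worse than never acting again.

**Proposition 3.5.** *Let the problem be regular and let (H2)–(H3) hold. Almost surely on $\{\bar\tau_k<T\}$:*

*(i) Near $\bar z_k^+$, all $(t,x)$-derivatives of $V_k$ exist and are Lipschitz in $(\vartheta,t,x)$.*

*(ii) Near $\bar z_k$, the minimizer $\hat\xi_k$ is unique and Lipschitz, $M_k$ is semiconcave in $z$, and all $x$-derivatives of $M_k$ exist and are Lipschitz in $z$.*

*(iii) $M_k$ is differentiable at $\bar z_k$.*

*Proof.* Let $\mathcal L_k$ be the generator of (1.1).

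(i) The case $k=N$ is clear. If $k<N$, then $U_{k+1}(\bar z_k^+)>0$ by (H3). So for $\vartheta$ near $\bar{\boldsymbol\tau}_k$, the function $V_k(\vartheta,\cdot,\cdot)$ solves $(\partial_t+\mathcal L_k)V_k+g_k=0$ in a fixed cylinder. Interior parabolic estimates [13] bound all its derivatives. Its difference quotients in $\vartheta$ are bounded by Lemma 3.1. They solve equations of the same type, with right sides bounded in every $C^m$. A second use of the interior estimates proves (i).

(ii) By (i) and Lemma 3.1, $V_k$ is jointly semiconcave near $\bar z_k^+$. By Proposition 3.4, the minimizer $\bar\xi_k$ is unique and nondegenerate. Compactness of $\mathscr K$ and the implicit function theorem give (ii).

(iii) Fix $i\le k$. Let $\alpha^u$ follow $\bar\alpha$ through the $k$-th impulse, and then be optimal for the stamps $\bar{\boldsymbol\tau}_k+ue_i$. In the original problem its regret is $O(|u|)$. So $\alpha^u\to\bar\alpha$ as $u\to0$. Using $J(\alpha^u)\ge V$, Taylor's formula and (2.4), we obtain, for either sign of $u$,
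$$\mathbb E\Big[\big(V_k(\bar{\boldsymbol\tau}_k+ue_i,\bar\tau_k,\bar X_k^+)-V_k(\bar z_k^+)\big)\mathbf 1_{\{\bar\tau_k<T\}}\Big]\ge u\,\mathbb E\bar\Lambda_k^{\theta_i}+o(u).$$
By semiconcavity, the right derivative of $V_k$ in $\vartheta_i$ is at most the left one. The display forces equality almost surely. Thus $V_k$ is differentiable at $\bar z_k^+$. Since $\hat\xi_k$ is Lipschitz and $\bar\xi_k$ is a critical point on $\mathscr K$, (iii) follows. ∎

Near $\bar z_k$ we can now define
$$f_k=\partial_t^+M_k+\mathcal L_{k-1}M_k+g_{k-1},\qquad\Delta_k=f_k(\bar z_k),\tag{3.5}$$
where $\partial_t^+$ is the right derivative. Events involving $\Delta_k$ are understood as subsets of $\{\bar\tau_k<T\}$. By Proposition 3.5(ii), the functions $f_k$ and $\nabla_xf_k$ are Lipschitz in $x$, uniformly in this neighborhood, and
$$f_k(\theta,t',x)\le f_k(\theta,t,x)+K(t'-t),\qquad t'\ge t.\tag{3.6}$$
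Supergradients of a semiconcave function converge at a point of differentiability, so $f_k$ is continuous at $\bar z_k$. Mollifying in $t$ shows that Itô's formula holds for $M_k$ in the neighborhood, with drift $f_k-g_{k-1}$. Since $U_k(\bar z_k)=0$, formula (3.1) gives $\Delta_k\ge0$.

## 4. Optimal Impulse Moments and the Value of Foresight

**Theorem 4.1.** *Let (H1) hold and let the optimal control be unique. Put $\Gamma=\sum_k\mathbb E|\bar\gamma_k|$, with $\bar\gamma_k$ given by (2.5).*

*(i) We have*
$$\Gamma\le\liminf_{\varepsilon\downarrow0}\frac{V-V^\varepsilon}{\phi(\varepsilon)}\le\limsup_{\varepsilon\downarrow0}\frac{V-V^\varepsilon}{\phi(\varepsilon)}\le\sqrt2\,\Gamma .$$

*(ii) If the problem is regular and the executed optimal moments are almost surely distinct, then $\sqrt2$ may be replaced by $\sqrt{3/2}$.*

*(iii) If the problem is regular and (H2)–(H3) hold, then the limit exists and is given by (1.3).*

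The proof has three steps. We confine nearly optimal moments to short windows, deduce the upper bounds, and then construct a control that gives the lower bounds. A statement holds *with high probability (w.h.p.) on an event $E$* if the probability that $E$ occurs and the statement fails tends to zero with $\varepsilon$.

### 4.1. Windows of nearly optimal moments

For $z=(\theta,t,x)$, let $\pi(z)=\mathbb E(\rho^*-t)$, where $\rho^*$ is the first optimal time in (3.1). The next lemma bounds the slope of $U_k$ by a power of $\pi$. Related estimates were used by De Angelis and Stabile [8] to study stopping boundaries.

**Lemma 4.2.** *Let $B$ be an open cube. Suppose that the closure of the doubled cube $2B$ lies in an open subset of $\{t<T\}$ where the conclusions of Proposition 3.5(ii) hold. For $\eta\in(0,1)$ and points $z=(\theta,t,x)$, $z'=(\theta,t',x')$ of $B$,*
$$|U_k(z)-U_k(z')|\le K\big(\pi(z)\vee\pi(z')\big)^{1-\eta}|x-x'|+K|t-t'|,$$
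*where $K$ depends on $B$ and $\eta$.*

*Proof.* Start $X$ from $(t,x)$ and $X'$ from $(t,x')$. Let $\rho$ be the first optimal time for $X$, and let $\chi$ be the first time either path leaves $2B$. Use $\rho$ for $X'$ in (3.1), and apply Itô's formula up to $\rho\wedge\chi$. Suppressing $\theta$, we get
$$U_k(t,x')\ge-\mathbb E\int_t^{\rho\wedge\chi}f_k(s,X')\,ds+\mathbb E\Big[\mathbf 1_{\{\chi<\rho\}}\Big(M_k(\chi,X'(\chi))-\int_\chi^\rho g_{k-1}(s,X')\,ds-\widetilde M_k(\rho,X'(\rho))\Big)\Big].$$
Equality holds with $x,X$ in place of $x',X'$. All functions here are Lipschitz in the state, so
$$U_k(t,x)-U_k(t,x')\le K\,\mathbb E\Big[\sup_s|X(s)-X'(s)|\,\big(\rho-t+\mathbf 1_{\{\chi<\rho\}}\big)\Big].$$
The coefficients are bounded, so $\mathbb E\sup_{s\le\rho}|X(s)-x|^2\le K\pi(z)$, and the same holds for $X'-x'$. Hence $\mathbb P(\chi<\rho)\le K\pi(z)$. By Hölder's inequality, the right side above is at most $K\pi(z)^{1-\eta}|x-x'|$. To conclude, use the Lipschitz continuity of $U_k$ in time, and then exchange $z$ and $z'$. ∎

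**Proposition 4.3.** *Let the problem be regular, with distinct executed optimal moments. Let $\alpha=\alpha^\varepsilon\in\mathcal A$ satisfy $\mathcal R(\alpha)=O(\phi)$. Fix $k$ and $\eta\in(0,1/10)$. There are stopping times $\rho_-\le\rho_+$ such that, w.h.p. on $\{\bar\tau_k<T\}$,*
$$[(\tau_k-\varepsilon)^+,\tau_k]\subset[\rho_-,\rho_+],\qquad\rho_+-\rho_-\le\varepsilon^{1/4-\eta}.\tag{4.1}$$
*If (H2)–(H3) hold, then w.h.p. on $\{\Delta_k>0\}$,*
$$\rho_+-\rho_-\le\varepsilon^{1/2-3\eta}.\tag{4.2}$$

*Proof.* By Lemma 3.2, $\alpha\to\bar\alpha$. Put $\delta=\varepsilon^{1/2-\eta}$, so that $\mathcal R(\alpha)=o(\delta)$. In stage $k$ of $\alpha$, write $U(t)=U_k(z_k(t))$ and set
$$\rho_-=\inf\{t\ge\tau_{k-1}:U(t)\le\delta\}\wedge T,\qquad\rho_+=\inf\{t\ge\tau_k:U(t)=0\}\wedge T .$$
Then $\rho_-\le\rho_+$ and $R_k(\rho_-)\le\delta$. Also $R_k(\rho_+)=A_k(\tau_k)\le R_k(\tau_k)$. Apply Proposition 3.4(i) to $\alpha[k,\rho_-]$ and $\alpha[k,\rho_+]$. By (3.3),
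$$\mathbb E(\rho_+-\rho_-)\le K\sqrt\delta.\tag{4.3}$$
Markov's inequality gives the length bound in (4.1).

The following three facts hold w.h.p. on $\{\bar\tau_k<T\}$.

- We have $\tau_k<T$ and $U(\tau_k)\le\delta/2$, by (3.2).
- We have $(\tau_k-\varepsilon)^+\ge\tau_{k-1}$. This is automatic for $k=1$, and otherwise follows because the optimal moments are distinct.
- The process $U$ oscillates by at most $\delta/2$ on intervals of length $\varepsilon$. Indeed, it is a Lipschitz function of time and of an Itô process with bounded coefficients.

Together they prove the inclusion in (4.1).

We turn to (4.2). The function $f_k$ is continuous at $\bar z_k$. So $\{\Delta_k>0\}$ is covered, up to a null set, by countably many events $\{\bar z_k\in B\}$, where $B$ is as in Lemma 4.2 and $f_k\ge f_0$ on $B$ for some constant $f_0>0$. It suffices to work on one such event. By (4.1), w.h.p. on it, $z_k(t)\in B$ for all $t\in[\rho_-,\rho_+]$. In particular, $U(\rho_+)=0$.

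From $\rho_-$ until the path leaves $B$,
$$dU=f_k\,dt-dA_k+d\mathcal N,$$
where $\mathcal N$ is a continuous martingale, started from $0$ and stopped at that exit. Since $\mathbb EA_k(\rho_+)=o(\delta)$, we have w.h.p.
$$f_0(\rho_+-\rho_-)\le\delta-\mathcal N(\rho_+).\tag{4.4}$$

We now show that $\mathcal N$ has very small volatility. Put $\pi^*=\sup_t\mathbb E[\rho_+-\rho_-\,|\,\mathcal F_t]$. On $\{\rho_-\le t\le\rho_+\}$, the first optimal time from $z_k(t)$ is at most $\rho_+$. So the Markov property gives $\pi(z_k(t))\le\pi^*$ there, almost surely for all dyadic $t$. Summing squared increments along dyadic partitions and using Lemma 4.2, we obtain
$$\langle\mathcal N\rangle(\rho_+)\le K(\pi^*)^{2-2\eta}(\rho_+-\rho_-)$$
whenever the path stays in $B$. By Doob's inequality and (4.3), $\pi^*/\sqrt\delta$ is bounded in probability. Hence, w.h.p.,
$$\langle\mathcal N\rangle(\rho_+)\le\delta^{1-2\eta}(\rho_+-\rho_-).$$

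The exponential martingale inequality states that
$$\mathbb P\Big(\sup_t\big(-\mathcal N(t)-\tfrac\mu2\langle\mathcal N\rangle(t)\big)\ge y\Big)\le e^{-\mu y}.$$
Take $\mu=f_0\delta^{2\eta-1}$ and $y=\delta^{1-3\eta}$, so that $\mu y\to\infty$. Then, w.h.p.,
$$-\mathcal N(\rho_+)\le\delta^{1-3\eta}+\tfrac12f_0(\rho_+-\rho_-).$$
With (4.4), this gives $\rho_+-\rho_-\le4\delta^{1-3\eta}/f_0$. For small $\varepsilon$ this implies (4.2). ∎

### 4.2. The upper bounds

Let $\omega(\varepsilon,\lambda)$ be the largest value of $|W(t)-W(s)|$ over $s,t\in[0,\lambda]$ with $|t-s|\le\varepsilon$. For $0<\beta<1$, Lévy's modulus of continuity and Brownian scaling give
$$\frac{\omega(\varepsilon,T)}\phi\to\sqrt2,\qquad\frac{\omega(\varepsilon,\varepsilon^\beta)}\phi\to\kappa(\beta):=\sqrt{2(1-\beta)}\qquad\text{in probability}.\tag{4.5}$$
The case $d>1$ follows from $d=1$ by using a finite net of directions. Moreover, $\omega(\varepsilon,T)/\phi$ is bounded in every $L^j$ [12]. Note that $\kappa(1/2)=1$ and $\kappa(1/4)=\sqrt{3/2}$.

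Let $\alpha=\alpha^\varepsilon$ attain the infimum in (2.7) to within $\varepsilon$. Then
$$0\le V-V^\varepsilon\le-\mathcal R(\alpha)+\sum_k\mathbb E\big[|\gamma_k^\alpha|\,|D_\varepsilon(\tau_k)|\big]+O(\varepsilon^{2/3}).$$
It follows that $\mathcal R(\alpha)=O(\phi)$. By Lemma 3.2 and (2.6), $\gamma_k^\alpha\to\bar\gamma_k$ in $L^2$. Hence
$$\frac{V-V^\varepsilon}\phi\le\sum_k\mathbb E\Big[|\bar\gamma_k|\,\frac{|D_\varepsilon(\tau_k)|}\phi\Big]+o(1),$$
and the integrands are uniformly integrable. The first limit in (4.5) proves the upper bound in (i).

For (ii) and (iii), apply the second limit in (4.5) to the Brownian motion $W(\rho_-+\cdot)-W(\rho_-)$, with $\rho_-$ from Proposition 4.3. This gives
$$|D_\varepsilon(\tau_k)|\le\big(\kappa(1/4-\eta)+\eta\big)\phi\qquad\text{w.h.p. on }\{\bar\tau_k<T\}.$$
Under (H2)–(H3), it also gives
$$|D_\varepsilon(\tau_k)|\le\big(\kappa(1/2-3\eta)+\eta\big)\phi\qquad\text{w.h.p. on }\{\Delta_k>0\}.$$
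Since $\bar\gamma_k=0$ on $\{\bar\tau_k=T\}$, letting $\eta\downarrow0$ proves both upper bounds.

### 4.3. The lower bounds

Fix a small $\eta>0$. Take a stopping time $\tau$, an $\mathcal F_\tau$-measurable unit vector $e$, and $\beta\in(0,1)$. The *search rule* inspects the times $\tau+\varepsilon,\tau+2\varepsilon,\dots$ that lie in $[\tau,\tau+\varepsilon^\beta]$. It stops at the first of these with
$$\langle e,D_\varepsilon(t)\rangle\le-(\kappa(\beta)-\eta)\phi,\tag{4.6}$$
or at the last one if there is none. There are $\lfloor\varepsilon^{\beta-1}\rfloor$ independent trials, each with success probability $\varepsilon^{(\kappa(\beta)-\eta)^2/2+o(1)}$. So the search succeeds w.h.p.

We first estimate what a search costs. Let $z=(\theta,t,x)$ satisfy $U_k(z)=0$, so that $t\le T-t_0$. Let $X$ start from $z$, and put
$$z^+(\rho)=\big((\theta,t),\ \rho,\ X(\rho)+\hat\xi_k(\theta,\rho,X(\rho))\big).$$
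This is the result of an impulse made at $\rho$ but stamped $t$. For $\varepsilon\le\lambda<t_0\wedge1$, define
$$d_k^\lambda(z)=\sup_\rho\mathbb E\Big[\int_t^\rho g_{k-1}\,ds+M_k(\theta,\rho,X(\rho))-M_k(z)+Q_k^\lambda(z^+(\rho))\Big].\tag{4.7}$$
The supremum is over stopping times with values in the finite set $(t+\varepsilon\mathbb N)\cap[t,t+\lambda]$. Hence $d_k^\lambda$ is Borel.

**Lemma 4.4.** *We always have $d_k^\lambda\le K\lambda$. Under the assumptions of Theorem 4.1(iii), with $\lambda=\varepsilon^{1/4}$, the ratio $d_k^\lambda(\bar z_k)/\lambda^2$ is bounded in probability on $\{\Delta_k=0\}$.*

*Proof.* By Lemma 3.1, there is a vector $y$ with $|y|\le K$ such that
$$M_k(\theta,t',x')\le M_k(z)+\langle y,x'-x\rangle+K|x'-x|^2+K|t'-t|.$$
Together with $Q_k^\lambda\le K\lambda$, this proves the first claim.

For the second, fix a value $z$ of $\bar z_k$ at which Proposition 3.5 holds and $f_k(z)=0$. Constants may now depend on $z$. Within time $2\lambda$, the path leaves a given neighborhood of $z$ with probability $O(\lambda^4)$. Inside the neighborhood, (3.6) gives
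$$f_k(\theta,s,X(s))\le\langle\nabla_xf_k(z),X(s)-x\rangle+K|X(s)-x|^2+K(s-t).$$
Put $\zeta=\sigma_{k-1}(z)^\top\nabla_xf_k(z)$. For every stopping time $\rho\in[t,t+2\lambda]$, Itô's formula and $U_k(z)=0$ give
$$0\le\mathbb E\Big[\int_t^\rho g_{k-1}\,ds+M_k(\theta,\rho,X(\rho))\Big]-M_k(z)\le\mathbb E\int_t^\rho\langle\zeta,W(s)-W(t)\rangle\,ds+K\lambda^2 .$$
Choose $\rho=t+2\lambda$ if $\langle\zeta,W(t+\lambda)-W(t)\rangle<0$, and $\rho=t+\lambda$ otherwise. The right side becomes $-|\zeta|\lambda^{3/2}/\sqrt{2\pi}+K\lambda^2$. Hence $\zeta=0$, and the first three terms in (4.7) contribute at most $K\lambda^2$.

By Proposition 3.5(i), $|\partial_tQ_k^\lambda|+|\partial_x^2Q_k^\lambda|\le K\lambda$ near $z^+=(\vartheta,t,x^+)$. We add the nonnegative value of $Q_k^\lambda$ at the reflected point $x^+-y$ and apply Taylor's formula. This gives, for small $|y|$ and $|t'-t|$,
$$Q_k^\lambda(\vartheta,t',x^++y)\le2Q_k^\lambda(z^+)+K\lambda\big(|y|^2+|t'-t|\big).$$
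Since $\hat\xi_k$ is Lipschitz near $z$, we conclude that $d_k^\lambda(z)\le2Q_k^\lambda(z^+)+K(z)\lambda^2$. Proposition 3.4(iii) finishes the proof. ∎

**The control.** A long search changes a stamp, and this could destroy the equality $\Delta_j=0$ at later impulses. We therefore let the controller run an auxiliary system $\widetilde X$. It is driven by the same $W$ and receives the same impulses, but each impulse is stamped with the moment $\tilde\tau_k$ at which its search began. Put
$$G_k=\big\{z:\ U_k(z)=0,\ \ d_k^{\varepsilon^{1/4}}(z)\le\sqrt\varepsilon\,(\log(1/\varepsilon))^{1/4}\big\},\qquad m_k(t)=\mathbb E[\bar\gamma_k\,|\,\mathcal F_t].$$
For $k=1,\dots,N$, proceed as follows.

1. Let $\tilde\tau_k$ be the first $t\ge\tau_{k-1}$ with $U_k(\tilde{\boldsymbol\tau}_{k-1},t,\widetilde X(t))=0$, and let $\tilde z_k$ be the point reached. If there is none, set $\tilde\tau_j=\tau_j=T$ for all $j\ge k$.
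2. Start the search rule at $\tilde\tau_k$, with $e$ the direction of $m_k(\tilde\tau_k)$ (a fixed direction if this vector is zero). Take $\beta=1/4$ if $\tilde z_k\in G_k$, and $\beta=1/2$ otherwise. Let $\tau_k$ be the time at which the search stops.
3. Take $\xi_k=\hat\xi_k(\tilde{\boldsymbol\tau}_{k-1},\tau_k,\widetilde X_k^-)$.

This defines $\alpha\in\mathcal A$, which we apply to the true system.

**Its regret.** On $\{\tau_k<T\}$, start from $(\tau_k,\widetilde X_k^+)$ with stamps $\vartheta$, and use the remaining impulses of $\alpha$ with their true stamps. Let $J_k(\vartheta)$ be the expected remaining cost given $\mathcal F_{\tau_k}$, and put
$$r_k(\vartheta)=J_k(\vartheta)-V_k(\vartheta,\tau_k,\widetilde X_k^+)\ge0 .$$
Set $r_k=0$ on $\{\tau_k=T\}$, and let $\mathcal R_k=\mathbb Er_k(\tilde{\boldsymbol\tau}_k)$. Then $\mathcal R_0=\mathcal R(\alpha)$ and $\mathcal R_N=0$.

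The second derivatives of $J_k$ are bounded by $K$, and $r_k(\vartheta-ue_k)\ge0$. Hence, for $0\le u\le\lambda$,
$$r_k(\vartheta+ue_k)\le2r_k(\vartheta)+Q_k^\lambda(\vartheta,\tau_k,\widetilde X_k^+)+K\lambda^2.\tag{4.8}$$

The system defining $\mathcal R_{k-1}$ follows $\widetilde X$ through the $k$-th impulse. It then carries the stamps $\tilde{\boldsymbol\tau}_k+(\tau_k-\tilde\tau_k)e_k$. Its only loss in stage $k$ comes from the postponement from $\tilde\tau_k$ to $\tau_k$. So (4.7), (4.8), the bound $d_k^\lambda\le K\lambda$ and the choice of $\beta$ give
$$\mathcal R_{k-1}\le2\mathcal R_k+K\sqrt\varepsilon\,(\log(1/\varepsilon))^{1/4}.$$
Consequently, $\mathcal R(\alpha)=o(\phi)$.

**Its gain.** By Lemma 3.2, $\alpha\to\bar\alpha$. So both $\gamma_k^\alpha$ and $m_k(\tilde\tau_k)\mathbf 1_{\{\tau_k<T\}}$ tend to $\bar\gamma_k$ in $L^2$. Insert $\alpha$ in (2.7), and use (4.6) and the moment bounds on $\omega(\varepsilon,T)/\phi$. We obtain
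$$\frac{V-V^\varepsilon}\phi\ge\sum_k\mathbb E\Big[|\bar\gamma_k|\Big(1-\eta+\big(\sqrt{3/2}-1\big)\mathbf 1_{\{\tilde z_k\in G_k\}}\Big)\Big]+o(1).\tag{4.9}$$
Only (H1) and uniqueness have been used for (4.9). Letting $\eta\downarrow0$ proves the lower bound in (i).

**The long searches occur.** For (iii), it remains to show that $\tilde z_k\in G_k$ w.h.p. on $\{\Delta_k=0\}$. Give $\tilde z_k$ and $\bar z_k$ a cemetery value when the impulse is not executed. The two sets of stamps differ by at most $\varepsilon^{1/4}$. So Lemma 2.1 and $\alpha\to\bar\alpha$ give $\tilde z_k\to\bar z_k$ in probability.

We claim that the laws also converge in total variation. This is clear for $k=1$, since $\tilde z_1=\bar z_1$. For $1\le k<N$, let $\Pi(\vartheta,t,x)$ be the law of the first point of $\{U_{k+1}=0\}$ reached from $(\vartheta,t,x)$. In $\{U_{k+1}>0,\ t<T\}$, its integral against a bounded Borel function solves $(\partial_t+\mathcal L_k)u=0$. By (H2) and the interior estimates, $\Pi$ is continuous there in total variation as a function of $(t,x)$, for fixed $\vartheta$.

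The points $z^+(\rho)$ and $z^+$ have the same stamps. By (H3) and Proposition 3.5(ii), for almost every value $z$ of $\bar z_k$,
$$\iota_\varepsilon(z):=\sup_\rho\mathbb E\big\|\Pi(z^+(\rho))-\Pi(z^+)\big\|_{\rm TV}\longrightarrow0 .$$
Here $\rho$ ranges as in (4.7) with $\lambda=\varepsilon^{1/4}$. By the strong Markov property,
$$\|\mathrm{Law}(\tilde z_{k+1})-\mathrm{Law}(\bar z_{k+1})\|_{\rm TV}\le\mathbb E\,\iota_\varepsilon(\tilde z_k)+\|\mathrm{Law}(\tilde z_k)-\mathrm{Law}(\bar z_k)\|_{\rm TV}.$$
The claim follows by induction and bounded convergence.

Write $\{\Delta_k=0\}=\{\bar z_k\in Z\}$, up to a null set, with $Z$ Borel. Approximate $\mathbf 1_Z$ in $L^1(\mathrm{Law}(\bar z_k))$ by bounded continuous functions. The two modes of convergence then give $\mathbf 1_Z(\tilde z_k)\to\mathbf 1_Z(\bar z_k)$ in probability. By the claim and Lemma 4.4,
$$\mathbb P(\tilde z_k\in Z\setminus G_k)=\mathbb P(\bar z_k\in Z\setminus G_k)+o(1)\longrightarrow0 .$$
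Thus $\tilde z_k\in G_k$ w.h.p. on $\{\Delta_k=0\}$. With (4.9) and $\eta\downarrow0$, this completes the proof of Theorem 4.1. ∎

## 5. Extensions and Conclusions

We first specialize to optimal stopping, where the diffusion may be arbitrarily degenerate.

**Corollary 5.1.** *Let $b,\sigma,\psi$ be functions of $(t,x)$, bounded together with all their derivatives. Let $dX=b\,dt+\sigma\,dW$ have generator $\mathcal L$, and let $\ell_0>0$. Consider minimizing*
$$\mathbb E\big[\psi(\tau,X(\tau))+a\tau+\ell_0\mathbf 1_{\{\tau<T\}}\big].$$
*For almost every $a\in\mathbb R$, the optimal stopping time $\bar\tau$ is unique and*
$$\lim_{\varepsilon\downarrow0}\frac{V-V^\varepsilon}{\phi(\varepsilon)}=\mathbb E\Big[\bar\kappa\,|\sigma^\top\nabla_x\psi|(\bar\tau,X(\bar\tau))\,\mathbf 1_{\{\bar\tau<T\}}\Big].$$
*Here $\bar\kappa=1$ if $\psi_t+\mathcal L\psi+a>0$ at $(\bar\tau,X(\bar\tau))$, and $\bar\kappa=\sqrt{3/2}$ otherwise.*

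*Proof.* Take $N=1$, $\mathscr K=\{0\}$, $b_1=0$, $\sigma_1=0$, $g_0=0$, $g_1=-\psi_t$, $h=\psi(T,\cdot)$ and $\ell_1=\ell_0$. Then (H2)–(H3) are void, and $a$ is the only effective parameter in Definition 3.3. Apply Proposition 3.4 and Theorem 4.1(iii). ∎

**Example 5.2.** Let $N=n=d=1$, $x_0=0$, $\mathscr K=\{0\}$, $b_k=g_k=0$, $\sigma_0=0$, $\sigma_1=1$ and $h=\sin$. Let $\ell_1=\ell(t)$ satisfy $\ell(T)>0$ and have a negative minimum on $[0,T]$, attained only at $t^*$. Then $\bar\tau=t^*$ and $\Gamma=e^{-(T-t^*)/2}$. Formula (2.7) becomes
$$V^\varepsilon=\inf_\tau\mathbb E\big[\big(\ell(\tau)+e^{-(T-\tau)/2}D_\varepsilon(\tau)\big)\mathbf 1_{\{\tau<T\}}\big]+O(\varepsilon^{2/3}).$$

Suppose that $\ell(t)-\ell(t^*)\asymp|t-t^*|^m$ on $[0,T]$, where $m$ is a positive integer and $t^*=0$ if $m$ is odd. A search with $\beta=1/(2m)$ costs $O(\sqrt\varepsilon)$. A moment with regret $O(\phi)$ lies within $\varepsilon^{1/(2m)-\eta}$ of $t^*$ w.h.p. By (4.5) and (4.6),
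$$\frac{V-V^\varepsilon}\phi\longrightarrow\sqrt{2-1/m}\;\Gamma .$$
If the minimum is flat to infinite order, every $\beta>0$ is affordable and the limit is $\sqrt2\,\Gamma$. So both bounds in Theorem 4.1(i) are attained, both weights in (1.3) occur, and regularity cannot be dropped.

The method also covers the American put, although its payoff is not smooth. No parameter values have to be excluded.

**Theorem 5.3.** *Let $dS=rS\,dt+\nu S\,dW$ with $d=1$ and $r,\nu,S(0)>0$. Let $P(t,S)$ be the price of the American put with strike $\mathsf K>0$ and maturity $T$. Let $P^\varepsilon$ be its value at time $0$ to a holder with foresight $\varepsilon$. Then*
$$\lim_{\varepsilon\downarrow0}\frac{P^\varepsilon-P(0,S(0))}{\sqrt{\varepsilon\log(1/\varepsilon)}}=\nu\,S(0)\,|\partial_SP(0,S(0))| .$$

*Proof.* Put $G(t)=e^{-rt}(\mathsf K-S(t))^+$. We use the following facts from [16, §25] and [6].

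- The exercise region is $\{S\le S^*(t)\}$, where $S^*\in C^1[0,T)$, $0<S^*<\mathsf K$ and $S^*(T-)=\mathsf K$.
- The price $P$ is nonincreasing in $t$ and in $S$, and is $C^1$ in $S$ for $t<T$.
- The process $e^{-rt}P(t,S(t))+A(t)$ is a martingale, where $dA=r\mathsf Ke^{-rt}\mathbf 1_{\{S\le S^*\}}dt$ and $A(0)=0$.

Above the boundary, the Black–Scholes equation gives $\frac12\nu^2S^2P_{SS}\ge rP$. So, locally near the boundary and above it, $P-(\mathsf K-S)$ is at least a positive multiple of $(S-S^*)^2$.

Let $\bar\tau$ be the optimal time, and put $\gamma=\nu e^{-r\bar\tau}S(\bar\tau)\mathbf 1_{\{\bar\tau<T\}}$. On $\{\bar\tau=T\}$ we have $S(T)>\mathsf K$ almost surely. With $\bar\tau$ held fixed, $\mathbb EG(\bar\tau)$ is a function of the initial price that touches $P(0,\cdot)$ from below at $S(0)$. Differentiating there gives $\mathbb E\gamma=\nu S(0)|\partial_SP(0,S(0))|$.

*Lower bound.* If $\bar\tau<T-\sqrt\varepsilon$, start the search rule at $\bar\tau$ with $\beta=1/2$ and $e=-1$, and exercise a time $\varepsilon$ before it stops. Otherwise exercise at $\bar\tau$. Since $G(t)+r\mathsf Kt$ is a submartingale, the postponement costs at most $r\mathsf K\sqrt\varepsilon$. The advance by $\varepsilon$ gains at least $(1-\eta)(\mathbb E\gamma-o(1))\phi$ in expectation.

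*Upper bound.* Let $\tau$ be optimal with foresight to within $\varepsilon$, and put $\rho=(\tau+\varepsilon)\wedge T$. The reward $G$ is a Lipschitz function of $(t,W(t))$, so $(G(\tau)-G(\rho))/\phi$ is bounded in $L^2$. Hence the process $R=e^{-rt}P-G+A$ satisfies $\mathbb ER(\rho)=O(\phi)$. This process is continuous and vanishes only at $\bar\tau$. So $\rho\to\bar\tau$ in probability, and $G(\tau)=G(\rho)=0$ w.h.p. on $\{\bar\tau=T\}$.

Now work on $\{\bar\tau<T\}$. Put $\delta=\varepsilon^{1/2-\eta}$ and $Y=\nu^{-1}\log(S/S^*)$, a Brownian motion with locally bounded drift. Let $\rho_-$ be the first time that $Y\le\sqrt\delta$. The quadratic bound gives $Y(\rho)\le\sqrt\delta/2$ w.h.p., and hence $\tau\ge\rho_-$ w.h.p.

By Brownian scaling, w.h.p. $Y$ spends at least time $\delta$ below zero during $[\rho_-,\rho_-+\delta^{1-\eta}]$. Since $\mathbb EA(\rho)=o(\delta)$, we get $\rho\le\rho_-+\delta^{1-\eta}$ w.h.p. By (4.5),
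$$G(\tau)-G(\rho)\le(\gamma+\eta)\,\kappa(1/2-2\eta)\,\phi\qquad\text{w.h.p.}$$
Finally, $P^\varepsilon-P(0,S(0))\le\mathbb E[G(\tau)-G(\rho)]+\varepsilon$. Let $\varepsilon\downarrow0$ and then $\eta\downarrow0$. ∎

To conclude, under the assumptions of Theorem 4.1 and when $\Gamma>0$, the freedom to advance the impulse moments by $\varepsilon$ is worth far more than order $\varepsilon$. The first adjoint process determines its value up to a factor between $1$ and $\sqrt2$. For regular problems satisfying (H2)–(H3), that factor is $1$ or $\sqrt{3/2}$ at each impulse.

Two cases are not settled here. For several impulses with degenerate noise between them, we have only the bounds in Theorem 4.1(i)–(ii). We have also kept the number of impulses bounded throughout.
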